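# Convergence Rates of the Escobar–West Gibbs Sampler for Normal Mixtures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Escobar and West proved that their Gibbs sampler for Dirichlet process mixtures of normals, with unknown means and variances, converges from almost every starting value. We study its rate for any fixed data set of size $n\ge2$, under the conjugate base measure. Suppose first that the hyperparameters are fixed. For distinct univariate data the sampler is uniformly ergodic, and the spacings of the data determine the order of its worst-case rate. If the most frequent value occurs $r\ge2$ times, the total variation error after $t$ iterations is $\exp\{-(\Gamma+o(1))t^{2/(r+1)}\}$ from every starting value, with $\Gamma$ explicit. In two or more dimensions, with unrestricted covariance matrices, the sampler is never geometrically ergodic, and we find the exact power of $t$ for every data set. When the univariate hyperparameters are also sampled, under proper priors, the sampler is uniformly ergodic for distinct data and is not geometrically ergodic otherwise.

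*Keywords:* Geometric ergodicity; Mixtures of Dirichlet processes; Normal mixtures; Regeneration; Subgeometric convergence; Tied observations

## 1. INTRODUCTION

Dirichlet process mixtures of normals (Ferguson 1983) became a practical tool for density estimation through the Gibbs samplers of Escobar (1994) and Escobar and West (1995). Theorems 1 and 2 of the latter paper show that the law of the simulated parameters converges to the posterior in total variation, for almost all starting values. They give no rate.

The closest later work is that of Petrone, Roberts and Rosenthal (1998), who prove uniform ergodicity, with a quantitative bound, for a class of Dirichlet mixture samplers, and leave sharper bounds open. Uniform ergodicity is to be expected when the component densities are bounded, since each update then ignores the current state with probability bounded away from zero. Unknown variances make the densities unbounded. Neal (2000) explains informally why this sampler can be slow: a parameter value shared by several observations is replaced only when they all abandon it. Recent analyses of mixture samplers address different questions, such as large-sample scaling in finite mixtures (Ascolani, Manildo and Zanella 2025) and cost per iteration (Franzolini and Gaffi 2026).

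The model is as follows. Observations $y_1,\dots,y_n\in\Re^d$, with $n\ge2$, are conditionally independent draws from $N(\mu_i,V_i)$. The parameters $\theta_i=(\mu_i,V_i)$ are a sample from a distribution with a Dirichlet process prior, whose precision is $\alpha$ and whose mean $G_0$ is conjugate. For fixed hyperparameters we give matching upper and lower bounds on the logarithm of the error, for every data set. The sampler turns out to be geometrically ergodic exactly when $d=1$ and there are no ties. For univariate data with ties we also find the leading constant. We know of no earlier matching bounds for this sampler.

The proofs use the splitting construction of Nummelin (1984) and a convergence theorem of Tuominen and Tweedie (1994). The principle that long holding times rule out geometric ergodicity goes back at least to Roberts and Tweedie (1996). General subgeometric lower bounds, based on Lyapunov functions, are developed by Brešar and Mijatović (2024); ours come from a renewal argument.

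Section 2 specifies the model and the algorithm. Section 3 gives the univariate rates, Section 4 the multivariate rates, and Section 5 some examples. Section 6 treats unknown hyperparameters, and Section 7 contains further comments. Proofs are in the appendix.

## 2. NORMAL MIXTURE MODELS AND COMPUTATIONS

When $d=1$, under $G_0$ the precision $V^{-1}$ is gamma with shape $s/2$ and rate $S/2$, and $(\mu|V)\sim N(m,\tau V)$. For general $d$, the precision has the Wishart density proportional to $\det(V^{-1})^{(s-d-1)/2}\exp\{-\mathrm{tr}(SV^{-1})/2\}$, with $s>d-1$ and $S$ positive definite. Until Section 6, all of $\alpha,s,S,m,\tau$ are fixed.

Let $f_i(\theta)$ be the $N(\mu,V)$ density at $y_i$. Put $p_i=\int f_i\,dG_0$ and $G_i(d\theta)=f_i(\theta)G_0(d\theta)/p_i$. For a set $I$ of indices define
$$Z(I)=\sum_{\text{partitions of }I}\ \prod_{\text{blocks }J}\alpha\,(|J|-1)!\int\prod_{i\in J}f_i\,dG_0,\qquad Z(\emptyset)=1.$$
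The posterior $\Pi_I$ of $(\theta_i)_{i\in I}$ given $(y_i)_{i\in I}$ selects a partition in proportion to its term in this sum. It then gives each block a common value, drawn from the conjugate posterior of that block. Write $\Pi$ for the posterior given all the data.

**Algorithm I** (Escobar and West 1995). From the state $x=(\theta_1,\dots,\theta_n)$, for $i=1,\dots,n$ in turn, replace $\theta_i$ by a draw from the distribution proportional to
$$\alpha p_iG_i+\sum_{j\ne i}f_i(\theta_j)\,\delta_{\theta_j}.\tag{1}$$

We call these $n$ updates a *sweep*, and a draw from the component $G_i$ a *fresh* draw. The kernel $Q$ of one sweep leaves $\Pi$ invariant. The error after $t$ sweeps is
$$\Delta_t(x)=\sup_A|Q^t(x,A)-\Pi(A)|.$$
The chain is *geometrically ergodic* if, for some $\varrho<1$, $\Delta_t(x)=O(\varrho^t)$ for $\Pi$-almost all $x$. It is *uniformly ergodic* if such a bound holds uniformly over all $x$.

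## 3. CONVERGENCE FOR UNIVARIATE DATA

For distinct observations $y_{(1)}<\dots<y_{(n)}$, define
$$H_*=\max_{i<j}\,(y_{(j)}-y_{(i)})^{-(j-i)}.$$

**Theorem 1.** *Let $d=1$, and let the observations be distinct and lie in $[-Y,Y]$. There are positive constants $c$ and $C$, depending only on $n$, $Y$ and the prior, such that Algorithm I satisfies, for all $t$,*
$$e^{-Ct/H_*}\le\sup_x\Delta_t(x)\le Ce^{-ct/H_*}.$$

The worst-case mixing time is therefore of order $H_*$, which diverges as observations approach one another. Exact ties, as produced by rounding, change the type of convergence.

A *group* is a maximal set $g$ of indices whose observations share a value $y_g$. Write $f_g$ for their common likelihood. Let $r$ be the largest group size, suppose $r\ge2$, and put $\gamma=2/(r+1)$. For a non-empty collection $B$ of groups of size $r$, let $I_B$ be the set of indices outside these groups. Let $g^-$ denote $g$ with any one member removed. Define
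$$b_g=\pi\Big\{S+\frac{(y_g-m)^2}{\tau}\Big\},\qquad \kappa_{g,B}=\frac{r\,Z(I_B\cup g^-)}{(r-1)!\,Z(I_B)}\quad(g\in B),$$
where $\pi=3.14\ldots$, and
$$\Gamma=\min_B\sum_{g\in B}\Big(\frac{b_g}{1-\gamma}\Big)^{1-\gamma}\Big(\frac{\kappa_{g,B}}{\gamma}\Big)^{\gamma}.\tag{2}$$

**Theorem 2.** *Let $d=1$ and $r\ge2$. For every starting value $x$ of Algorithm I,*
$$\lim_{t\to\infty}t^{-2/(r+1)}\log\Delta_t(x)=-\Gamma.$$

To interpret (2), consider a narrow normal component whose density at $y_g$ is $L$. Creating it has probability about $\exp(-b_gL^2)$. Once the group occupies it, it survives $t$ sweeps with probability about $\exp(-t\kappa_{g,B}L^{1-r})$, where $B$ lists the groups that are trapped in this way. Each summand of (2) comes from optimizing $L$.

## 4. MULTIVARIATE MIXTURES

In higher dimensions a component can collapse onto a line or plane through several observations, so ties are not needed. Let $\dim I$ be the dimension of the affine span of $\{y_i:i\in I\}$, and put
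$$D=\max_{I\ne\emptyset}\,(|I|-1)(d-\dim I),\qquad\gamma=\frac2{D+2}.$$
For $d=1$ we have $D=r-1$, in agreement with Section 3. For $d\ge2$, any two observations show that $D\ge1$.

**Theorem 3.** *Let $d\ge2$. For every data set there are positive constants $c$ and $C$, depending on the data and the prior, such that for every starting value $x$ of Algorithm I and all $t\ge t_0(x)$,*
$$\exp(-Ct^{\gamma})\le\Delta_t(x)\le\exp(-ct^{\gamma}).$$

## 5. ILLUSTRATION

Take two univariate observations at distance $\delta$. For small $\delta>0$ the worst-case mixing time is of order $1/\delta$. For $\delta=0$ we have $\kappa_{g,B}=2\alpha p_1$, and Theorem 2 gives
$$\log\Delta_t(x)\sim-3\,b_g^{1/3}(\alpha p_1t)^{2/3}.$$

Next take two tied pairs. If $B$ contains both pairs, then $\kappa_{g,B}=2\alpha p_i$ for $i\in g$, which vanishes as $\alpha\to0$. If $B$ contains one pair, $\kappa_{g,B}$ has a positive limit. For small $\alpha$, therefore, the minimum in (2) is attained by trapping both pairs at once. Each pair then deprives the other of a component to move to.

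Finally, take $n>d/2$ points in general position in $\Re^d$, as arise almost surely from any density. Then $D=\lfloor d^2/4\rfloor$. The exponent $\gamma$ is $2/3$, $1/2$, $1/3$ and $2/27$ in dimensions $2$, $3$, $4$ and $10$.

## 6. LEARNING ABOUT THE HYPERPARAMETERS

Let $d=1$. Give $m$ the prior $N(a,A)$, with $A<\infty$, and independently give $\tau^{-1}$ a gamma prior with shape $w/2>0$ and rate $W/2>0$. The precision $\alpha$ is either fixed or has an independent proper gamma prior. Let $(\mu_j^*,V_j^*)$, $j=1,\dots,k$, be the distinct values in the current state.

**Algorithm II** (Escobar and West 1995).

(i) If $\alpha$ is unknown, update it as in Section 6 of their paper. That step draws a $\mathrm{Beta}(\alpha+1,n)$ auxiliary variable, and then draws $\alpha$ from a mixture of two gamma distributions.

(ii) Draw $m$ from the normal distribution with precision $P=1/A+\sum1/(\tau V_j^*)$ and mean $\{a/A+\sum\mu_j^*/(\tau V_j^*)\}/P$.

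(iii) Draw $\tau^{-1}$ from the gamma distribution with shape $(w+k)/2$ and rate $\{W+\sum(\mu_j^*-m)^2/V_j^*\}/2$.

(iv) Perform one sweep of Algorithm I.

The state $z$ and the error $\Delta_t(z)$ now include the hyperparameters.

**Theorem 4.** *Under these priors, Algorithm II is uniformly ergodic if the observations are distinct. If there are ties, it is not geometrically ergodic, but there is a $b>0$ such that $\Delta_t(z)\le\exp(-t^b)$ for every starting value $z$ and all $t\ge t_0(z)$.*

## 7. FURTHER COMMENTS

A standard modification redraws each distinct value from the posterior of its block after every sweep (West, Müller and Escobar 1994; Bush and MacEachern 1996). With fixed hyperparameters, the partition is then a finite Markov chain that can reach the partition into singletons in one step from anywhere. The modified sampler is thus uniformly ergodic for every data set. Theorems 2 and 3 show that this step changes the type of convergence, and not only its constants.

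Our results concern a fixed sample size, and the limits in Theorems 2 and 3 need not describe short runs. We have not found the exact rate of Algorithm II with ties, and we do not treat improper hyperpriors.

## APPENDIX: PROOFS OF CONVERGENCE RATES

The letters $c$ and $C$ denote positive constants that may change from line to line. Write $X_t$ for the state after $t$ sweeps, and $x_{-i}$ for $x$ without its $i$th coordinate. Put $\lambda(\theta)=\mathrm{tr}\,V^{-1}$, so that $f_i\le\lambda^{d/2}$. Under $G_i$, and under the posterior of any block, conjugacy gives $P(\lambda>v)\le Ce^{-cv}$.

DEFINITION: The distinct values in a state are its *atoms*. Index $i$ *holds* the atom $\vartheta$ if $\theta_i=\vartheta$. An atom is *born* at a fresh draw, and *dies* when it has no holder. Almost surely a dead atom never returns. Define
$$H(\vartheta)=\prod_{i=1}^n\max\{1,f_i(\vartheta)\}\Big/\max_i\max\{1,f_i(\vartheta)\}.$$

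**Lemma 1.** *(a) From any state, an atom $\vartheta$ survives $k$ sweeps with probability at most $Ce^{-ck/H(\vartheta)}$. This holds for any cyclic order of updating and any first index. (b) $H\le C(1+\lambda)^{D/2}$.*

*Proof.* (a) Let $i^*$ maximize $f_i(\vartheta)$. Whatever the past, update $i$ avoids $\vartheta$ with probability at least $\alpha p_i/\{\alpha p_i+nf_i(\vartheta)\}$. So, with probability at least $c/H(\vartheta)$, all $n-1$ updates between two updates of $i^*$ avoid $\vartheta$. The atom is then dead after the second update of $i^*$. There are at least $k-1$ such opportunities.

(b) Let $I=\{i:f_i(\vartheta)>1\}$. We may assume $|I|\ge2$. Put $j=\dim I$ and $e=\max_{i\in I}(y_i-\mu)'V^{-1}(y_i-\mu)$. On the differences of the points indexed by $I$, the quadratic form $V^{-1}$ is at most $4e$. It is therefore at most $Ce$ on unit vectors in their span. Hadamard's inequality gives $\det V^{-1}\le(Ce)^j\lambda^{d-j}$. The smallest $f_i$ with $i\in I$ is a factor of $H$, so
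$$H\le(\det V^{-1})^{(|I|-1)/2}\exp(-e/2)\le C\lambda^{(|I|-1)(d-j)/2}.\qquad\diamondsuit$$

For a finite set $F$ of parameter values, we define a finite measure $\nu_F$ on the states containing $F$. Sum over all choices of disjoint non-empty sets of holders $(I_\vartheta)_{\vartheta\in F}$, with complement $I$. Give each choice the mass
$$Z(I)\prod_{\vartheta\in F}\Big\{(|I_\vartheta|-1)!\prod_{i\in I_\vartheta}f_i(\vartheta)\Big\},\tag{3}$$
and give the coordinates in $I$ the law $\Pi_I$. Thus $\nu_\emptyset$ is a multiple of $\Pi$.

Adding $i$ to a block of size $j$ with value $\theta$ multiplies the weight by $jf_i(\theta)$, and opening a new block multiplies it by $\alpha p_iG_i$. So, whenever $x_{-i}$ contains $F$, the conditional law of $\theta_i$ under $\nu_F$ is (1). Let $P_i^F$ be update $i$, killed if an atom of $F$ dies. It is conditional expectation given $x_{-i}$, multiplied by the indicator that $x_{-i}$ contains $F$. Hence it is self-adjoint in $L^2(\nu_F)$, and
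$$\nu_FP_i^F=\nu_F-\beta_i,\tag{4}$$
where $\beta_i$ is the restriction of $\nu_F$ to the states in which $i$ is the sole holder of an atom of $F$.

**Lemma 2.** *Let $\nu=\nu_{\{\vartheta\}}$. Let $U$ be the set of states in which $\vartheta$ has at least two holders, and let $\nu_U$ be $\nu$ conditioned on $U$. Then*
$$\int-\log P_x(\vartheta\text{ survives }t\text{ sweeps})\,\nu_U(dx)\le nt\,\frac{\nu(U^c)}{\nu(U)}.$$

*Proof.* Put $e_i=\nu(U|x_{-i})$, which is positive on $U$. Conditioning each update to stay in $U$ gives a Gibbs sampler with invariant law $\nu_U$. The probability that the original chain stays in $U$ is the expectation, under this sampler, of the product of the successive $e_i$. By Jensen's inequality and invariance, the left side is at most $t\sum_i\int-\log e_i\,d\nu_U$. Finally,
$$\int_U-\log e_i\,d\nu\le\int_U\frac{1-e_i}{e_i}\,d\nu=\int_{e_i>0}(1-e_i)\,d\nu\le\nu(U^c).\qquad\diamondsuit$$

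We shall combine this lemma with the following consequence of (3), valid for any $I$ with $|I|\ge2$:
$$\nu(U^c)\le C\max_if_i(\vartheta),\qquad\nu(U)\ge c\prod_{i\in I}f_i(\vartheta).\tag{5}$$

We next construct regeneration times. When $d=1$, the inequality $f_g(\vartheta)\ge L$ forces $\lambda\ge2\pi L^2$ and $|\mu-y_g|\le1/L$. It follows that $f_i(\vartheta)\to0$ for $i\notin g$ as $f_g(\vartheta)\to\infty$. Fix $L_0\ge1$ so that $f_g\ge L_0$ implies $f_i\le1$ for all $i\notin g$.

DEFINITION: When $d=1$ and $r\ge2$, a *frame* on $B$ is a set $F=\{\vartheta_g:g\in B\}$ with $L_g=f_g(\vartheta_g)\ge L_0$. In every dimension the empty set is also a frame. Atoms outside $F$ are *ordinary*. Let $\zeta$ be the first $t$ at which $X_t$ does not contain $F$. Under the law $\psi_F$, the members of each $g\in B$ hold $\vartheta_g$, and the other coordinates are independent with laws $G_i(\cdot\,|\lambda\le1)$.

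By Lemma 1(a), at any given time the expected number of atoms present that were born after time $0$ and have $\lambda>\Lambda$ is at most $C\sum_i\int_{\lambda>\Lambda}H\,dG_i$. Since $H\le(1+\lambda)^{nd/2}$, we may fix $\Lambda\ge1$ so that this is at most $1/4$.

Let $\mathcal S$ be the set of states that contain $F$ and whose ordinary atoms have $\lambda\le\Lambda$. Let $\mathcal S'\subseteq\mathcal S$ be the subset in which each $\vartheta_g$ is held by some member of $g$ other than the first. Consider the sweep in which each member of a group $g\in B$ selects $\vartheta_g$ whenever another index holds it, and every other update is fresh with $\lambda\le1$. From $\mathcal S$, this sweep has probability at least $c$, and it either kills an atom of $F$ or ends in $\mathcal S'$. From $\mathcal S'$, the same sweep shows that $Q(x,\cdot)\ge\varepsilon_0\psi_F$, with $\varepsilon_0>0$ independent of $F$.

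Split the chain accordingly. When $X_{t-1}\in\mathcal S'$, with probability $\varepsilon_0$ draw $X_t$ from $\psi_F$ and call $t$ a *regeneration*; otherwise use the residual kernel. Let $\sigma_F\ge1$ be the first regeneration, and put $T=\min(\sigma_F,\zeta)$. For the empty frame write simply $\sigma$ and $\psi$.

**Lemma 3.** *Let $h\ge1$, and let $\xi$ be the first time at which an ordinary atom with $H>h$ is present. With constants independent of $F$, $h$ and the initial law,*
$$P\{\min(T,\xi)>t\}\le Ce^{-ct/h}.\tag{6}$$
*If $D\ge1$, then also*
$$P(T>t)\le P(\text{an ordinary atom of }X_0\text{ has }\lambda>t^\gamma)+Ce^{-ct^\gamma}.\tag{7}$$

*Proof.* Suppose the ordinary atoms of $X_0$ have $H\le h$, and let $k=\lceil Ch\rceil$ with $C$ large. By Lemma 1(a), they are all dead at time $k$ with probability at least $3/4$. By the choice of $\Lambda$,
$$P(X_k\in\mathcal S\text{ or }\zeta\le k)\ge1/2.\tag{8}$$
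Hence $P(T\le k+2)\ge c$, and iteration gives (6).

An atom with $\lambda>t^\gamma$ is born by time $t$ with probability at most $Cte^{-ct^\gamma}$. By Lemma 1(b), we may then apply (6) with $h=Ct^{\gamma D/2}=Ct^{1-\gamma}$ to get (7). $\diamondsuit$

**Proof of Theorem 1.** Over data in $[-Y,Y]$, the quantities $p_i$, $Z(I)$ and $G_i(\lambda\le1)$ are bounded above and away from zero, and the tail bound for $\lambda$ is uniform. The constants in Lemma 1(a), in (5), and in the construction for the empty frame are therefore uniform too. Also $H_*\ge1/(2Y)$.

For any $\vartheta$, the set $I=\{i:f_i(\vartheta)>1\}$ indexes consecutive order statistics. If $|I|\ge2$ and their range is $\delta$, the farthest of them is at least $\delta/2$ from $\mu$. Thus
$$H(\vartheta)\le V^{-(|I|-1)/2}e^{-\delta^2/(8V)}\le C\delta^{-(|I|-1)}\le CH_*.$$
By (8), there is a $k\le CH_*$ with $Q^{k+1}(x,\cdot)\ge\varepsilon_0\psi/2$ for all $x$. This gives the upper bound.

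For the lower bound, let $i<j$ attain $H_*$. Put $\delta=y_{(j)}-y_{(i)}$ and $\vartheta=(y_{(i)},\delta^2)$. All the likelihoods at $\vartheta$ are at most $1/\delta$, and $j-i+1$ of them are at least $c/\delta$. By (5), $\nu(U^c)/\nu(U)\le C/H_*$. The posterior gives no mass to states containing this particular $\vartheta$, so $\Delta_t(x)\ge P_x(\vartheta\text{ survives }t\text{ sweeps})$. Lemma 2 completes the proof. $\diamondsuit$

The next lemma converts regeneration tails into errors. We use the following case of Theorem 2.1 of Tuominen and Tweedie (1994); see also Theorem 1.1 of Douc, Fort, Moulines and Soulier (2004).

> Let an irreducible aperiodic chain have a small set with return time $T_0$, and let $b>0$ and $0<\gamma<1$. If $E_x\sum_{k<T_0}e^{bk^\gamma}$ is bounded on the small set, then $e^{bt^\gamma}\Delta_t(x)\to0$ for every $x$ at which this expectation is finite.

Put $\phi(k)=P_\psi(\sigma>k)$, $R(t)=\sum_{k\ge t}\phi(k)$ and $\omega=R(0)$. The usual representation $\Pi=\omega^{-1}\sum_kP_\psi(X_k\in\cdot\,,\sigma>k)$ gives $P_\Pi(\sigma>t)=R(t)/\omega$ and $\varepsilon_0\Pi(\mathcal S)=1/\omega$.

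**Lemma 4.** *Let $0<\gamma<1$ and $0<\Gamma_1\le\Gamma_2<\infty$. Suppose that $P_x(\sigma>t)\le e^{-(\Gamma_1-o(1))t^\gamma}$, uniformly on each set of states on which $\lambda$ is bounded. Suppose also that $\phi(t)\ge e^{-(\Gamma_2+o(1))t^\gamma}$. Then there is a finite $\Gamma_3$ such that, for every $x$,*
$$e^{-(\Gamma_3+o(1))t^\gamma}\le\Delta_t(x)\le e^{-(\Gamma_1-o(1))t^\gamma}.$$
*If $\Gamma_1=\Gamma_2$, we may take $\Gamma_3=\Gamma_1$.*

*Proof.* The chain is irreducible and aperiodic, because every state leads to $\mathcal S$ and $\psi(\mathcal S)=1$. Its return time to $\mathcal S$ is at most $\sigma$. The upper bound therefore follows from the quoted theorem.

For the lower bound, fix $x$; constants may now depend on it. The probability of a regeneration at time $k$ is $\varepsilon_0Q^{k-1}(x,\mathcal S)$, which is at most $1/\omega+\Delta_{k-1}(x)$. Decomposing by the last regeneration up to time $t$ gives
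$$R(t)/\omega\le P_x(\sigma>t)+\sum_{k=1}^t\Delta_{k-1}(x)\phi(t-k).\tag{9}$$

*Step 1: choice of $t$.* Fix $\varepsilon>0$ and let $N\to\infty$. The increments of $-\log\phi$ on $[0,(2+2\varepsilon)N]$ are non-negative, and their sum is at most $C(1+\varepsilon)^\gamma N^\gamma$. By the discrete Hardy–Littlewood maximal inequality, there is an integer $t\in[(1+\varepsilon)N,(1+2\varepsilon)N]$ such that
$$|\log\phi(t\pm k)-\log\phi(t)|\le MkN^{\gamma-1}\qquad(0\le k\le N).\tag{10}$$
Here $M=C(1+\varepsilon)^\gamma/\varepsilon$, with $C$ independent of $x$ and $\varepsilon$. For this $t$ we have $R(t)\ge e^{-M}N^{1-\gamma}\phi(t)$, so $\phi(t)=o\{R(t)\}$. Also
$$R(t-k)\le(1+k)e^{MkN^{\gamma-1}}R(t)\qquad(0\le k\le N).\tag{11}$$

*Step 2: $P_x(\sigma>t)=o\{R(t)\}$.* Let $\chi$ be the first time at which all the atoms of $x$ are dead. We claim that the measure $\eta_k=P_x(X_k\in\cdot\,,\chi=k)$ satisfies
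$$\eta_k\le Ce^{-ck}\,\Pi,\qquad\eta_k\le C_k\,\psi Q^{k+1}.\tag{12}$$

For the first bound, let $F$ be a non-empty set of atoms of $x$. Apply $j$ successive killed updates to $\nu_F$. By self-adjointness, the resulting density with respect to $\nu_F$ is the probability that $F$ survives the same updates in reverse order. By Lemma 1(a) this is at most $Ce^{-cj}$. Next, by (3), the part of $\nu_{F\cup\{\vartheta\}}$ in which $i$ alone holds $\vartheta$ is sent by update $i$ to a measure at most $\{f_i(\vartheta)/(\alpha p_i)\}\nu_F$. This last fact also holds for empty $F$.

Now $\delta_x\le C\nu_F$ when $F$ consists of all the atoms of $x$. Induct downwards on $F$, summing over the time of the latest death. We find that the law after $j$ updates, on the event that exactly $F\neq\emptyset$ survives, is at most $Ce^{-cj}\nu_F$. The final death gives the first bound, since later updates preserve $\Pi$.

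For the second bound, let $x'$ have the same partition as $x$, with atoms so close to those of $x$ that all likelihoods differ by a factor of at most $2$. Each selection probability then changes by a factor of at most $4$. Once the initial atoms are dead, the same selections and fresh draws produce the same state. Hence $\eta_k\le4^{nk}Q^k(x',\cdot)$. The set of such $x'$ has positive mass under $\psi Q$, and (12) follows.

We have
$$P_x(\sigma>t)\le P_x(\chi>N)+\sum_{k\le N}P_{\eta_k}(\sigma>t-k).$$
The first term is at most $Ce^{-cN}=o\{R(t)\}$. By (11) and the first bound in (12), the $k$th summand is at most $C(1+k)e^{-ck/2}R(t)$ for large $N$. By the second bound, it is also at most $C_k(k+2)\phi(t-k)$, which is $o\{R(t)\}$ for fixed $k$. Dominated convergence finishes this step.

*Step 3: the sum in (9).* Choose the largest $\delta\le1$ with $M\delta^{1-\gamma}\le\Gamma_1/4$. For $k\le\delta N$, (10) gives $\phi(t-k)\le e^{\Gamma_1k^\gamma/4}\phi(t)$. By the upper bound on $\Delta_k(x)$, these terms total $O\{\phi(t)\}=o\{R(t)\}$.

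In general, take $\varepsilon$ so large that $\delta=1$. If $\Gamma_1=\Gamma_2$, we may instead take any $\varepsilon>0$. Indeed, for $\delta N<k\le N$, strict concavity gives $k^\gamma+(t-k)^\gamma\ge(1+c)t^\gamma$, so these terms also total $o\{R(t)\}$.

Since $\Delta_k(x)$ is non-increasing, the terms with $k>N$ total at most $\omega\Delta_N(x)$. Thus (9) yields
$$\Delta_N(x)\ge\{1-o(1)\}R(t)/\omega^2\ge\exp\{-(\Gamma_2+o(1))(1+2\varepsilon)^\gamma N^\gamma\}.$$
When $\Gamma_1=\Gamma_2$, let $\varepsilon\to0$. $\diamondsuit$

For a non-empty frame $F$ on $B$, define
$$\rho(F)=\sum_{g\in B}\kappa_{g,B}L_g^{1-r},\qquad\omega_F=E_{\psi_F}T,\qquad q_F=P_{\psi_F}(\zeta<\sigma_F).$$
By (7), each moment of $T$ under $\psi_F$ is bounded uniformly in $F$.

**Lemma 5.** *As $\min_gL_g\to\infty$, $q_F/\omega_F\sim\rho(F)$, uniformly over frames.*

*Proof.* Write $|\cdot|$ for total mass. In (3), the choice in which the holders of each $\vartheta_g$ are exactly the members of $g$ dominates all others. Hence
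$$|\nu_F|\sim Z(I_B)\prod_{g\in B}(r-1)!\,L_g^r.$$
Similarly, $\beta_*=\sum_i|\beta_i|$ is dominated by the following choices: some $i\in g$ alone holds $\vartheta_g$, and every other frame atom is held by exactly its own group. Each such choice has mass asymptotic to $|\nu_F|\kappa_{g,B}L_g^{1-r}/r$. Therefore $\beta_*\sim\rho(F)|\nu_F|$.

Let $Q_F=P_1^F\cdots P_n^F$. By (4), $\nu_F-\nu_FQ_F=\beta$, where $\beta=\sum_i\beta_iP_{i+1}^F\cdots P_n^F$. Lemma 1(a) gives $|\nu_FQ_F^k|\to0$, so $\nu_F=\sum_{k\ge0}\beta Q_F^k$. Regeneration gives $E_{\psi_F}\zeta=\omega_F/q_F$. Taking total masses, with $\beta$ as an unnormalized initial law, we obtain
$$|\nu_F|=E_\beta\zeta=E_\beta T+P_\beta(\sigma_F<\zeta)\,\omega_F/q_F.\tag{13}$$

The ordinary atoms under $\beta$ come from one of the finitely many posteriors $\Pi_I$, or from at most $n$ fresh draws. By (7), $P_\beta(T>k)\le C\beta_*e^{-ck^\gamma}$. In particular, $E_\beta T=O(\beta_*)$.

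Now start from one of the dominant choices for $\beta_i$, immediately after update $i$. No frame atom dies so long as each member of each $g\in B$ selects $\vartheta_g$, because another member of the group of $i$ is updated before $i$ is updated again. Each selection fails with probability at most $C(1+\lambda_{\max}^{1/2})/L_g$, where $\lambda_{\max}$ is the largest ordinary precision. Over any fixed number of sweeps, $\lambda_{\max}$ is tight. So $P_\beta(\zeta>k)\sim\beta_*$ for each fixed $k$.

Together with the tail bound for $T$, this gives $P_\beta(\sigma_F<\zeta)\sim\beta_*$. Substitution in (13) proves the lemma. $\diamondsuit$

**Proof of Theorem 2.** We verify the hypotheses of Lemma 4 with $\Gamma_1=\Gamma_2=\Gamma$. Put $u=t^\gamma$, so that $t/u=u^{(r-1)/2}$, and fix $\varepsilon\in(0,1)$. The weighted arithmetic–geometric mean inequality gives
$$\min_{L>0}\,(bL^2+\kappa L^{1-r})=\{b/(1-\gamma)\}^{1-\gamma}(\kappa/\gamma)^\gamma.\tag{14}$$

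In the coordinates $(\mu,\lambda)$, the density of $G_0$ is a power of $\lambda$ times $\exp[-\lambda\{S+(\mu-m)^2/\tau\}/2]$. Recall that $f_g\ge L$ forces $\lambda\ge2\pi L^2$ and $|\mu-y_g|\le1/L$. For every $i$, therefore,
$$G_i(f_g\ge L)\le\exp\{-(b_g-o(1))L^2\}\qquad(L\to\infty).\tag{15}$$

*Lower bound on $\phi$.* Fix $B$ and positive numbers $\ell_g$. Consider the box
$$2\pi\ell_g^2u\le\lambda\le2\pi\ell_g^2u+1,\qquad|\mu-y_g|\le1/u.$$
On it $f_g\sim\ell_g\sqrt u$. For $i\in g$, its $G_i$-probability is $\exp\{-(b_g\ell_g^2+o(1))u\}$.

Start from $\psi$. In the first sweep, let the first member of each $g\in B$ draw an atom in its box, let the remaining members copy it, and let all other draws be fresh with $\lambda\le1$. This shows that the law of $X_1$ dominates a mixture of the laws $\psi_F$, over frames in these boxes, of total mass $\exp\{-(\sum b_g\ell_g^2+o(1))u\}$. While such a frame survives, $\sigma$ cannot occur.

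From $\psi_F$, consider the first $\lceil(1+\varepsilon)t/\omega_F\rceil$ cycles between regenerations for $F$. By Lemma 5, they all end in regeneration with probability $\exp\{-(1+\varepsilon+o(1))t\rho(F)\}$. Given this event, their lengths are independent, with mean $\omega_F+o(1)$ and bounded variance. Their sum then exceeds $t$ with probability tending to one. Since $t\rho(F)\sim u\sum\kappa_{g,B}\ell_g^{1-r}$, letting $\varepsilon\to0$ and using (14) gives $\phi(t)\ge e^{-(\Gamma+o(1))u}$.

*Upper bound, Step 1: a fixed set of heavy atoms.* Put $\rho_0=\Gamma u/t$ and $h=\delta t/u$. Here $\delta\le1$ is fixed so that the constant in (6) satisfies $c/h\ge4\rho_0$. Call an atom *heavy* if $H>h$. For large $t$, a heavy atom has $L=f_g\ge L_0$ for exactly one group $g$, and $H=L^{|g|-1}$. Hence $L^2\ge\delta^2u$, and $L^2/u\to\infty$ if $|g|<r$.

Let $F$ be a set of heavy atoms belonging to groups of size $r$. Put $\rho(F)=\infty$ if $F$ is empty or has two atoms in one group. Let $\eta=(1-\varepsilon)\min\{\rho(F),\rho_0\}$. We claim that, for large $t$ and from any state,
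$$P(\sigma>k,\text{ and the heavy atoms of }X_0,\dots,X_k\text{ are exactly }F)\le C(k+1)e^{-\eta k}.\tag{16}$$

For empty $F$, this follows from (6).

Suppose $\vartheta,\vartheta'\in F$ belong to one group $g$, with $f_g(\vartheta)\le f_g(\vartheta')$. When a member of $g$ is updated, either no other index holds $\vartheta'$, which is then dead, or the update avoids $\vartheta$ with probability at least $1/n$. Non-members avoid $\vartheta$ with probability at least $c$. So in each sweep one of the two atoms dies with probability at least $c$, and (16) follows.

In the remaining case $F$ is a frame. Put $T'=\min(T,\xi)$, with $\xi$ as in Lemma 3. By (6), $Ee^{2\eta T'}\le C$ from every state. Using $e^z-1\le z+z^2e^z$, the Cauchy–Schwarz inequality and $E_{\psi_F}T^4\le C$, we get
$$E_{\psi_F}\{e^{\eta\sigma_F};\ \sigma_F<\min(\zeta,\xi)\}\le1-q_F+E_{\psi_F}(e^{\eta T'}-1)\le1-q_F+\eta\omega_F+C\eta^2.$$
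By Lemma 5 this is at most $1$ for large $t$, because $\eta\le(1-\varepsilon)\rho(F)$ and $\eta\to0$. Conditioning on the first regeneration and using induction on $k$ gives
$$e^{\eta k}P_{\psi_F}\{\min(\zeta,\xi)>k\}\le C(k+1).$$
One more conditioning on the first regeneration extends this to every initial state, and proves (16).

*Upper bound, Step 2: changing sets of heavy atoms.* If $\lambda$ is bounded on the initial states, they contain no heavy atom for large $t$. By (15), a fresh draw is heavy with probability at most $e^{-cu}$. We can therefore fix $J$ and $M$ so that, outside an event of probability $O(e^{-\Gamma u})$, at most $J$ heavy atoms are born by time $t$ and all have $L^2\le Mu$. In particular, they all belong to groups of size $r$.

A *history* records, for each heavy atom, its group, its times of birth and death up to $t$, and $\hat L=\lceil L\rceil$. The number of histories is polynomial in $t$. A history divides $\{0,\dots,t\}$ into at most $2J+1$ intervals on which the set of heavy atoms is constant. Apply (16) within these intervals. Apply (15) to the births between them, each of which contributes a factor of at most $n\exp\{-(1-\varepsilon)b_g\hat L^2\}$.

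Let $\bar L_g$ be the largest $\hat L$ in group $g$. Let $t_B$ be the total length of the intervals whose heavy atoms form a frame on $B$ with $\sum_{g\in B}\kappa_{g,B}\bar L_g^{1-r}\le\rho_0$. Let $t_0$ be the remaining length. By the Markov property, the probability of the history together with $\sigma>t$ is at most a polynomial in $t$ times $e^{-(1-\varepsilon)\Phi}$, where
$$\Phi=\rho_0t_0+\sum_g\Big(b_g\bar L_g^2+\bar L_g^{1-r}\sum_{B\ni g}\kappa_{g,B}t_B\Big)$$
and the sum is over groups that have a heavy atom. By (14),
$$\Phi\ge\rho_0t_0+\sum_g\Big(\frac{b_g}{1-\gamma}\Big)^{1-\gamma}\Big(\frac1\gamma\sum_{B\ni g}\kappa_{g,B}t_B\Big)^\gamma.$$
The right side is concave on the simplex $t_0+\sum_Bt_B=t+1$. At each vertex it is at least $\Gamma u$, by (2) and the choice of $\rho_0$. Hence $\Phi\ge\Gamma u$. Summing over histories and letting $\varepsilon\to0$ gives $P_x(\sigma>t)\le e^{-(\Gamma-o(1))u}$, with the required uniformity. $\diamondsuit$

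**Proof of Theorem 3.** Inequality (7) supplies the first hypothesis of Lemma 4. For the second, let $I$ attain $D$, put $e=d-\dim I\ge1$, and fix $i_0\in I$. For $v\ge2$, let $\Omega_v$ be the symmetric matrix with eigenvalue $1$ along the affine span of the points indexed by $I$, and eigenvalue $v$ in the orthogonal directions. Using the operator norm, define
$$\mathcal B_v=\{\vartheta:\ \|V^{-1}-\Omega_v\|\le1/2,\ |\mu-y_{i_0}|\le v^{-1/2}\}.$$
The form of the prior density gives $G_0(\mathcal B_v)\ge e^{-Cv}$. On $\mathcal B_v$ we have $\Omega_v/2\le V^{-1}\le3\Omega_v/2$. So $f_i\le Cv^{e/2}$ for all $i$, and $f_i\ge cv^{e/2}$ for $i\in I$. By (5), $\nu(U)\ge c$ and $\nu(U^c)/\nu(U)\le Cv^{-D/2}$.

There is no regeneration while an atom in $\mathcal B_v$ survives, since such an atom has $\lambda>1$. A state has at most $n$ atoms. Counting the surviving atoms by means of (3), and applying Lemma 2 with Jensen's inequality, we find
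$$P_\Pi(\sigma>t)\ge\frac{\alpha}{nZ(\{1,\dots,n\})}\int_{\mathcal B_v}P_{\nu_{\{\vartheta\}}}(\vartheta\text{ survives }t\text{ sweeps})\,G_0(d\vartheta)\ge c\exp(-Cv-Ctv^{-D/2}).$$
Taking $v=t^\gamma$ gives $R(t)\ge e^{-Ct^\gamma}$ for large $t$. By (7), $R(Kt)\le R(t)/2$ for a sufficiently large fixed integer $K$ and all large $t$. Since $R(t)\le Kt\,\phi(t)+R(Kt)$, we conclude that $\phi(t)\ge e^{-Ct^\gamma}$. Lemma 4 now applies. $\diamondsuit$

**Proof of Theorem 4.** Call $(1+\mu^2)/V$ the *size* of an atom. Let $v(z)$ be the maximum of $2$, $1/\tau$ and the sizes of the atoms of $z$. We begin with three facts.

(a) A fresh draw has $V^{-1}=\chi^2/S_i$, where $\chi^2$ is chi-squared on $s+1$ degrees of freedom and $S_i=S+(y_i-m)^2/(1+\tau)$. Moreover,
$$\mu-y_i=(m-y_i)/(1+\tau)+\{V\tau/(1+\tau)\}^{1/2}N_0,$$
with $N_0$ standard normal. Hence $V^{-1}\le\chi^2/S$ and $(\mu-y_i)^2/V\le2\chi^2+2N_0^2$. The size of a fresh draw thus has an exponential tail, uniformly in the hyperparameters. By step (iii), so does each new value of $1/\tau$.

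(b) If $\alpha$ is updated, its new value has density at least $c$ on $[1,2]$, from any state. Indeed, the auxiliary variable exceeds $1/2$ with probability at least $2^{-n}$, and the gamma shapes and rates then lie in a compact subset of $(0,\infty)$.

(c) Suppose $v(z)\le v$. The normal law in step (ii) has variance at most $A$, and its mean is at most $|a|+Anv^2$ in absolute value. So, with probability at least $c$ independent of $v$, the new hyperparameters satisfy $|m|\le Cv^2$ and $W/2\le\tau\le Cv^5$, with $\alpha\in[1,2]$ if it is updated. Call such values *good*. For good values $\alpha p_i\ge v^{-C}$, because $p_i$ is a Student density with centre $m$ and squared scale $(1+\tau)S/s$.

Fix $v_0\ge\max(2,2/W)$ such that a fresh draw has size at most $v_0$ with probability at least $3/4$. For each $v_1\ge v_0$, the set $\{v(z)\le v_1\}$ satisfies a minorization $Q(z,\cdot)\ge c\psi'$, where $\psi'$ is concentrated on $\{v(z)\le v_0\}$. To see this, note that from this set the new $(m,\tau)$ has density bounded below on $[0,1]\times[1,2]$. Use (b) for $\alpha$, and then let all $n$ draws be fresh with size at most $v_0$.

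*Convergence for any data.* An atom of size at most $v$ has $f_i\le v^{1/2}$. By (c), from any state with $v(z)\le v$, where $v\ge v_0$, the chain enters $\{v(z)\le v_0\}$ in one step with probability at least $v^{-C}$. By (a), the return time to this set exceeds $t$ with probability at most
$$Cte^{-cv}+(1-v^{-C})^t.$$
Take $v$ to be a small power of $t$. The theorem of Tuominen and Tweedie then gives the bound $\exp(-t^b)$.

*Distinct data.* Let $\vartheta$ have size $v$. For every $i$ except an index $i^*$ nearest to $\mu$, we have $(y_i-\mu)^2\ge c(1+\mu^2)$, and so $f_i(\vartheta)\le v^{1/2}e^{-cv}$. Suppose $v=v(z)>v_1$, with $v_1$ sufficiently large. Under good hyperparameters, each update $i\ne i^*$ then selects $\vartheta$ with probability at most $1/4$.

With probability at least $c$, therefore, the following all hold for two successive iterations: the hyperparameters are good, no fresh draw has size above $v_0$, and no index other than $i^*$ selects $\vartheta$. On this event $\vartheta$ dies, and the number of atoms of size above $v_1$ decreases.

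From any state, one iteration gives $1/\tau\le v_0$ with probability at least $c$. At most $n$ of the two-iteration rounds then bring the chain into $\{v(z)\le v_1\}$. The minorization gives $Q^{2n+2}(z,\cdot)\ge c\psi'$ for all $z$, which is uniform ergodicity.

*Tied data.* Let $g$ be a group with $|g|\ge2$, and put $L=f_g(\vartheta)$. Let $g_0(\vartheta|m,\tau)$ be the density of $G_0$. Define a finite measure $\nu$ on the enlarged state space by multiplying $\nu_{\{\vartheta\}}$ by the hyperprior and by
$$\frac{\alpha\,g_0(\vartheta|m,\tau)}{\alpha(\alpha+1)\cdots(\alpha+n-1)}.$$
The integral of $\nu$ over $\vartheta$ is proportional to the posterior weighted by the number of atoms. Steps (i)–(iii) preserve $\nu_U$, so the proof of Lemma 2 applies unchanged.

For each $i$, choose $j\in g$ with $j\ne i$. Let $I$ be the set of indices other than $i$ and $j$. The ratio $Z(I\cup\{j\})/Z(I)$ is $\alpha+n-2$ times a predictive density. That density is a mixture of Student densities with squared scales at least $S/(s+n)$, so it is bounded uniformly in the hyperparameters. By (3), for fixed hyperparameters, the mass of the holder set $\{i\}$ is at most $C(1+\alpha)/L$ times the mass of the holder set $\{i,j\}$. The conditional mean of $\alpha$ given the rest of the state depends only on $k$, and is bounded. Hence $\nu(U^c)/\nu(U)\le C/L$.

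As in the proof of Theorem 1, $\Delta_t(z)$ is at least the probability that $\vartheta$ survives $t$ iterations. Lemma 2 gives
$$\int-t^{-1}\log\Delta_t(z)\,\nu_U(dz)\le C/L.$$
Suppose $\Delta_t(z)=O(\varrho^t)$ for posterior-almost all $z$. Then this also holds $\nu_U$-almost everywhere, for Lebesgue-almost every $\vartheta$. Fatou's lemma gives $-\log\varrho\le C/L$. Since $L$ exceeds any given bound on a set of $\vartheta$ of positive measure, $\varrho\ge1$. The chain is therefore not geometrically ergodic. $\diamondsuit$

## REFERENCES

Ascolani, F., Manildo, P., and Zanella, G. (2025), "A Fast Non-reversible Sampler for Bayesian Mixture Models," arXiv:2510.03226.

Brešar, M., and Mijatović, A. (2024), "Subexponential Lower Bounds for $f$-Ergodic Markov Processes," arXiv:2403.14826.

Bush, C.A., and MacEachern, S.N. (1996), "A Semiparametric Bayesian Model for Randomised Block Designs," *Biometrika*, 83, 275-285.

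Douc, R., Fort, G., Moulines, E., and Soulier, P. (2004), "Practical Drift Conditions for Subgeometric Rates of Convergence," *The Annals of Applied Probability*, 14, 1353-1377.

Escobar, M.D. (1994), "Estimating Normal Means With a Dirichlet Process Prior," *Journal of the American Statistical Association*, 89, 268-277.

Escobar, M.D., and West, M. (1995), "Bayesian Density Estimation and Inference Using Mixtures," *Journal of the American Statistical Association*, 90, 577-588.

Ferguson, T.S. (1983), "Bayesian Density Estimation by Mixtures of Normal Distributions," in *Recent Advances in Statistics*, New York: Academic Press, pp. 287-302.

Franzolini, B., and Gaffi, F. (2026), "Complexity Bounds for Dirichlet Process Slice Samplers," arXiv:2602.00878.

Neal, R.M. (2000), "Markov Chain Sampling Methods for Dirichlet Process Mixture Models," *Journal of Computational and Graphical Statistics*, 9, 249-265.

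Nummelin, E. (1984), *General Irreducible Markov Chains and Non-negative Operators*, Cambridge: Cambridge University Press.

Petrone, S., Roberts, G.O., and Rosenthal, J.S. (1998), "A Note on Convergence Rates of Gibbs Sampling for Nonparametric Mixtures," technical report.

Roberts, G.O., and Tweedie, R.L. (1996), "Geometric Convergence and Central Limit Theorems for Multidimensional Hastings and Metropolis Algorithms," *Biometrika*, 83, 95-110.

Tuominen, P., and Tweedie, R.L. (1994), "Subgeometric Rates of Convergence of $f$-Ergodic Markov Chains," *Advances in Applied Probability*, 26, 775-798.

West, M., Müller, P., and Escobar, M.D. (1994), "Hierarchical Priors and Mixture Models, With Applications in Regression and Density Estimation," in *Aspects of Uncertainty: A Tribute to D.V. Lindley*, eds. A.F.M. Smith and P. Freeman, New York: Wiley.
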